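# Priors retrained on their own reconstructions collapse even on resolved directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prior for an inverse problem can be retrained without ground truth by reconstructing new measurements, archiving the results, and refitting. When the archive holds one exact posterior sample per measurement, this loop is expectation–maximization. Archives usually hold a point estimate instead. We determine the limit of the loop in that case, with unlimited fresh measurements and a perfect nonparametric fit. On a bounded model set, archiving the posterior mean, an average of two or more posterior samples, or a sample shrunk toward the mean by any amount drives the prior to a single point. This happens from every start, including the truth, even for invertible operators and even when all earlier generations are kept. For a log-concave truth under Gaussian noise, the posterior-mean loop collapses geometrically on a time scale of $O(\Delta^4)$ rounds in every dimension, where $\Delta$ is the signal range in noise units. Archiving maximum-a-posteriori reconstructions on a grid leaves, from almost every start, a codebook whose log-size is at most a constant times the Shannon capacity of one measurement, however fine the grid. That bound is tight up to the constant.

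## 1 Introduction

Seismic and medical imaging rarely have ground truth to train on. They do have a steady supply of measurements and an archive of past reconstructions. A method trained on the archive reconstructs the next measurements, and its outputs become training data for its successor. Real measurements enter every round, so one might expect the process to correct itself wherever they are informative.

Siahkoohi and Alemohammad (2026) call one such round *curation*. They show that an archive of posterior samples performs one expectation–maximization (EM) step. In the linear–Gaussian model, repeating the step recovers the truth on the directions the operator *resolves*. They also stress that real archives keep a single best reconstruction, and prove that one round of this kind removes all conditional spread on the *blind* directions. Their analysis leaves open the combination that arises in practice: repeated curation with single-best reconstructions, on the resolved directions.

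We show that the resolved directions collapse too. Among all rules that store a convex combination of the posterior mean and independent posterior samples, only the single unmodified sample escapes. Every other rule drives a bounded prior to a point mass (Theorem 1). The reconstruction then ignores the measurement, and credible intervals have coverage tending to zero (Corollary 1). For posterior means and shrunken samples, the collapse time is polynomial in the signal range and in the isoperimetric constant of the measurement law (Theorem 2). Maximum-a-posteriori (MAP) archives quantize the prior instead, to a number of models controlled by channel capacity (Theorem 3).

Section 2 reviews related work and Section 3 defines the loop. Section 4 states the collapse laws, and Section 5 gives a diagnostic and a safeguard.

## 2 Related work

The posterior-sample loop is the EM iteration for a mixing distribution (Csiszár and Tusnády, 1984; Vardi et al., 1985). Its fit to the measurements improves at rate $1/t$ (Aubin-Frankowski et al., 2022), and it underlies methods that train diffusion priors from corrupted data (Rozet et al., 2024; Hosseintabar et al., 2025; Lu et al., 2025). Iterative data refinement (Zhang et al., 2022) runs the loop with a point estimator and is justified empirically. Our results cover its squared-loss version on a bounded model set; the published implementation uses absolute loss.

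Generative models trained on their own samples lose diversity through sampling error or sampling bias (Alemohammad et al., 2024; Shumailov et al., 2024). The established protections are to mix in clean data (Bertrand et al., 2024) or to accumulate generations (Gerstgrasser et al., 2024; Barzilai and Shamir, 2025; Turgeman and Tirer, 2026). Qiao et al. (2026) show that a biased selection filter can defeat accumulation. In our loop there is no filter and no sampling error, and every record is conditioned on a fresh real measurement.

That posterior means are under-dispersed as an ensemble is classical (Louis, 1984). Iterating this effect need not produce collapse, because the measurements restore spread. For Gaussian priors with unknown spectrum, Enßlin and Frommert (2011) find self-consistent solutions that vanish only below a "perception threshold". This is the closest result we know, and Theorem 1 shows that for bounded nonparametric priors no signal strength suffices. Gaussian blurring mean shift also ends at one point (Cheng, 1995), but it discards the data after the first step.

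The MAP loop is entropy-constrained vector quantization with fixed codewords, and its ascent property is due to Chou et al. (1989). György et al. (2003) prove that *optimal* quantizers of light-tailed sources have finitely many codewords. Theorem 3 concerns the generally suboptimal limits that the iteration reaches, and determines their worst-case log-size.

Our proofs borrow invariant cones for transfer operators (Liverani, 1995), the Łojasiewicz convergence argument (Absil et al., 2005), and the avoidance of unstable fixed points (Lee et al., 2016).

## 3 Repeated curation and the archive rule

**The measurements.** Models lie in a compact convex set $\mathcal X\subset\mathbb R^d$ of diameter $D>0$, such as a box of admissible intensities or velocities. The likelihood is $\ell(y|x)>0$. Real measurements are generated from the truth $p_\star$ and have law $q$. For a prior $\pi$ we write $\pi(y)=\int\ell(y|x)\,\pi(dx)$, and $\pi(\cdot|y)$ for the posterior. We use two levels of hypothesis.

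**(L)** For $x,x'\in\mathcal X$ we have $|\log\ell(y|x)-\log\ell(y|x')|\le\Lambda(y)|x-x'|$, where $\mathbb E_q e^{u\Lambda}<\infty$ for all $u>0$.

For a bounded truth, (L) covers every Lipschitz operator under Gaussian noise, Laplace noise, or Poisson counts with a positive background. It also covers random masks that are redrawn for each record and included in $y$.

**(G)** $Y=F(x)+\xi$, where $\xi\sim\mathcal N(0,I_m)$, $F$ is Lipschitz, and $p_\star$ is supported in $\mathcal X$.

Hypothesis (G) implies (L). Under (G), the *signal range* is $\Delta=\max\{1,D\operatorname{Lip}(F)\}$.

**The archive rule.** Draw $Y\sim q$. Let $\mu(Y)$ be the mean of $\pi(\cdot|Y)$, and let $X_1,\dots,X_K$ be independent samples from that posterior. The archive stores

$$X=\lambda_0\,\mu(Y)+\sum_{i=1}^K\lambda_iX_i,\qquad \lambda_i\ge0,\quad\sum_{i=0}^K\lambda_i=1. \tag{1}$$

Write $\mathcal S\pi$ for the law of $X$, and set $\gamma=\max_{i\ge1}\lambda_i$ and $\eta=1-\gamma$. The posterior mean has $\eta=1$. An average of $K$ samples has $\eta=1-1/K$. For $K=1$ the rule is the *shrunken sample* $\eta\,\mu(Y)+\gamma X_1$. Only a single exact sample has $\eta=0$.

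The posterior-mean rule requires no generative model. It is the population output of a reconstruction network trained with squared loss on measurements simulated from the archive.

**The loop.** Starting from any law $\pi_0=\rho$ on $\mathcal X$, such as a regularizer or a legacy archive, set

$$\pi_{t+1}=(1-\kappa_t)\,\pi_t+\kappa_t\,\mathcal S\pi_t,\qquad \kappa_t\in(0,1]. \tag{2}$$

The choice $\kappa_t=1$ is *replacement*. The choice $\kappa_t=1/(t+2)$ is *accumulation*, in which all generations are kept with equal weight.

## 4 The collapse laws

The scope of each statement appears in its title, and the proofs are in Appendix A. In this section $C$ denotes a universal constant.

### 4.1 Averaging leaves one model

**Theorem 1** (Every averaging rule collapses the prior to a point *(any likelihood satisfying (L); any start; replacement or accumulation)*). Suppose $\eta>0$ and $\sum_t\kappa_t=\infty$. Then there is $x_\infty\in\mathcal X$ such that, for every unit vector $v$ and every $t$,

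$$\int\langle v,x-x_\infty\rangle^2\,\pi_t(dx)\le3D^2\exp\Big(-c\sum_{s<t}\kappa_s\Big). \tag{3}$$

The constant $c>0$ depends on neither $\rho$ nor $(\kappa_t)$. Under (G) one may take $c=\frac\eta2e^{-36\Delta^2/\eta^2}$.

The support of the prior does not explain the collapse. For an invertible linear operator under Gaussian noise, posterior means fill the relative interior of the support's convex hull, so that hull never shrinks. The proof instead follows the set of means obtainable by *smoothly* reweighting the prior. Any such reweighting of one generation has the same mean as a strictly smoother reweighting of the previous generation. Consequently these sets are nested and contract every round.

**Corollary 1** (Coverage vanishes, and small fitting errors do not restore the spread *(hypotheses of Theorem 1)*).

(i) If $\langle v,x\rangle$ is nonatomic under $p_\star$, the coverage of its central credible interval under $\pi_t(\cdot|Y)$ tends to zero at every nominal level below one.

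(ii) For every $\varepsilon>0$ there are $n$ and $\delta>0$ with the following property. If priors $\hat\pi_t$ on $\mathcal X$ satisfy $W_1(\hat\pi_{t+1},\mathcal S\hat\pi_t)\le\delta$ for all $t$, where $W_1$ is the Wasserstein distance, then $\operatorname{tr}\operatorname{Cov}(\hat\pi_t)\le\varepsilon$ for all $t\ge n$.

### 4.2 The collapse time

The rate in Theorem 1 is exponentially small in $\Delta^2$. A polynomial rate holds when the measurement law has no bottleneck. Let $\psi$ be its inverse Cheeger constant, that is, the least number such that

$$\mathbb E_q|g-\mathbb E_qg|\le\psi\,\mathbb E_q|\nabla g|\qquad\text{for all bounded Lipschitz }g. \tag{4}$$

**Theorem 2** (Collapse takes polynomially many rounds *((G); posterior means or shrunken samples; replacement)*). Let $K=1$, $\eta>0$ and $\kappa_t=1$. For every start and every unit vector $v$,

$$\int\langle v,x-x_\infty\rangle^2\,\pi_t(dx)\le6D^2\,2^{-t/\tau},\qquad\tau=C\eta^{-5}\Delta^3(\Delta+\psi). \tag{5}$$

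If $p_\star$ is log-concave, then $\psi\le C\Delta$. Hence $\tau=O(\eta^{-5}\Delta^4)$, independently of $d$, $m$ and $\rho$.

The mechanism is a variance budget. Traced back through the generations, a record's ancestors form a bounded martingale, so the posterior variances along its lineage have a bounded sum. Posterior variance also controls how fast a reconstruction responds to the measurement. In most rounds that response is therefore small, and (4) then forces the lineage to forget where it started.

### 4.3 MAP leaves a codebook

A MAP archive can be singular, so it need not have a density to maximize in the next round. We therefore work on an arbitrary finite set of models $x_1,\dots,x_N\in\mathcal X$, for example all digital images of a given size. The loop is $\pi_{t+1}=\mathcal M(\pi_t)$, where

$$\mathcal M(\pi)_i=q\big\{y:\ i=\arg\max_j\ \pi_j\,\ell(y|x_j)\big\} \tag{6}$$

and ties are broken by index. Let $Q$ be the standard normal upper tail, and let

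$$\mathrm{Cap}=\frac m2\log\Big(1+\frac{\Delta^2}m\Big).$$

This is the Shannon capacity of the $m$-dimensional Gaussian channel with energy $\Delta^2$.

**Theorem 3** (MAP curation quantizes the prior at channel capacity *((G); any finite model set; almost every start)*). For Lebesgue-almost every $\rho$ in the simplex, the iterates of (6) converge to a prior $\pi_\infty$ whose support $S$ satisfies

$$\min_{i\in S}\pi_\infty(i)\ge Q(2\Delta),\qquad\log|S|\le C\cdot\mathrm{Cap}. \tag{7}$$

Conversely, for every $m$ and $\Delta\ge1$, there is an instance in which a nonempty open set of starts gives $|S|=\lfloor e^{\mathrm{Cap}/200}\rfloor$.

Neither $N$ nor the entropy of the truth appears in (7). If the truth is uniform on the grid and $F$ is injective, the posterior-sample loop recovers all $N$ models. The limit of the MAP loop contains the true model with probability at most $e^{C\cdot\mathrm{Cap}}/N$.

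The reason is an instability. Raising a model's prior mass enlarges the set of measurements it wins, which raises its mass again. At a stable fixed point, each such set must have small perimeter relative to its mass. Isoperimetry limits how many disjoint sets can have this property.

## 5 What to check and what to archive

**The first directions to go.** In the linear–Gaussian model, the raw measurements identify directions that are lost quickly. In one dimension, the recursion below and its threshold are those of Enßlin and Frommert (2011). Our statement needs no alignment among the operator, the truth and the regularizer.

**Proposition 1** (Directions with less than four times the noise variance are lost *(linear operator; Gaussian fits; replacement)*). Let $Y=Ax+\xi$ with $A$ of full row rank, and let the truth have finite second moments on $\mathbb R^d$. Start from a nondegenerate Gaussian, use (1) with $K=1$ and $\gamma<1$, and fit each archive by the Gaussian with its mean and covariance. For a unit vector $w$, let $s=\operatorname{Var}\langle w,Y\rangle$. Let $d_t$ be the variance of $\langle w,Ax\rangle$ under $\pi_t$, given the components of $Ax$ orthogonal to $w$. Then

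$$d_{t+1}\le\frac{\gamma^2d_t}{1+d_t}+\frac{s\,d_t^2}{(1+d_t)^2}\le\frac{(s+\gamma^2)^2}{4s}\,d_t. \tag{8}$$

Thus $d_t\to0$ geometrically if $s<(1+\sqrt{1-\gamma^2})^2$. In one dimension, a nondegenerate fixed point exists whenever this inequality fails.

For single-best archives ($\gamma=0$, where mean and MAP coincide) the condition is $s<4$, and the decay is eventually doubly exponential. The fixed points above the threshold show that Theorem 1 needs a bounded model set. Truncating one of these Gaussian priors to any bounded interval, however wide, restores the collapse under a Gaussian truth and a nonparametric fit, since (L) then holds.

**The safeguard.** Shrinking every sample slightly causes collapse. Leaving a small fraction of samples untouched instead gives a guarantee on the data fit. This follows from the classical EM inequality, much as in the inexact analysis of Hosseintabar et al. (2025).

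**Proposition 2** (A fraction of exact samples bounds the misfit *(any likelihood; replacement)*). Suppose each record is an exact posterior sample with probability $\epsilon>0$, independently of its measurement, and is otherwise arbitrary. Then

$$\frac1t\sum_{s<t}\mathrm{KL}\big(q(y)\,\|\,\pi_s(y)\big)\le\frac{\mathrm{KL}(p_\star\|\rho)}t+\log\frac1\epsilon. \tag{9}$$

The cost $\log(1/\epsilon)$ is per record and does not grow with the dimension or the signal range.

## 6 Discussion

These are population results, and we report no experiments. We do not know whether the exponents in Theorem 2 are optimal, or whether its polynomial rate extends to plain averages of samples. Theorem 3 has no rate, and the tolerance in Corollary 1(ii) is not explicit. A fit that adds spread can stop the collapse at a floor. Median reconstructions are not covered.

For a high-quality image $\Delta$ is large, so complete collapse may take far more rounds than anyone runs, and early rounds may well improve a poor regularizer. Partial collapse comes sooner. When the truth, the start and the operator split into independent blocks, the replacement loop splits too, and each block is governed by its own $\Delta$.

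## 7 Conclusion

Fresh measurements do not protect the resolved directions from repeated curation with point estimates. On a bounded model set, averaging rules end at one model, and MAP ends at a codebook limited by the capacity of a single measurement. An archive intended for future training should keep exact posterior samples, or the raw measurements from which they can be drawn.

## A Proofs

Under (G) we rescale $x$ so that $F$ is 1-Lipschitz and $D=\Delta$. The statements are invariant under this rescaling. We write $\phi$ for the standard Gaussian density.

### A.1 Pulling a reweighting back through one round

Let $\mathcal C_a$ be the convex cone of functions $f:\mathcal X\to(0,\infty)$ for which $\log f$ is $a$-Lipschitz. Each satisfies $\sup f\le e^{aD}\inf f$.

Fix a prior $\pi$. Add to (1) a further independent posterior sample $X_0$, which does not enter $X$. For $x\in\mathcal X$, let $W_i(y,x)$ be the expectation of $f(X)$ given $Y=y$, with $X_i$ replaced by $x$. Define

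$$\mathcal L_\pi f(x)=\sum_{i=0}^K\lambda_i\int W_i(y,x)\,\frac{\ell(y|x)}{\pi(y)}\,q(dy).$$

Call $X'=X_J$ the *ancestor* of $X$, where $J$ is independent of everything else and $\Pr(J=i)=\lambda_i$. For bounded $g$, Bayes' rule gives

$$\int g\,\mathcal L_\pi f\,d\pi=\mathbb E\big[f(X)g(X')\big]. \tag{10}$$

Moreover $\mathbb E[X'\mid Y,X_1,\dots,X_K]=X$. Therefore mass and mean are preserved:

$$\int\mathcal L_\pi f\,d\pi=\int f\,d\mathcal S\pi,\qquad\int x\,\mathcal L_\pi f\,d\pi=\int xf\,d\mathcal S\pi. \tag{11}$$

**Lemma 1.** Assume (L) and $\eta>0$. There is $a_0\ge1/D$, independent of $\pi$, such that $\mathcal L_\pi\mathcal C_a\subset\mathcal C_{(1-\eta/2)a}$ for all $a\ge a_0$. Under (G) one may take $a_0=18\Delta/\eta^2$.

*Proof.* Let $f\in\mathcal C_a$. Each $W_i(y,\cdot)$ belongs to $\mathcal C_{\gamma a}$, because $x$ enters $X$ with coefficient at most $\gamma$. Each $W_i$ also takes values in $[\inf f,\sup f]$. We may vary the two occurrences of $x$ in the integrand one at a time, and $\gamma+\eta/2=1-\eta/2$. It therefore suffices to show that

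$$R(x)=\int W(y)\frac{\ell(y|x)}{\pi(y)}\,q(dy)$$

belongs to $\mathcal C_{\eta a/2}$ whenever $W>0$ and $\sup W\le e^{aD}\inf W$. Let $\nu_x$ be the probability measure proportional to the integrand.

*Under (L).* Jensen's inequality gives

$$\frac{R(x')}{R(x)}=\mathbb E_{\nu_x}\frac{\ell(y|x')}{\ell(y|x)}\ge\exp\big(-|x-x'|\,\mathbb E_{\nu_x}\Lambda\big).$$

Since $e^{-\Lambda D}\le\ell(y|x)/\pi(y)\le e^{\Lambda D}$, we have $d\nu_x/dq\le e^{aD}e^{\Lambda D}/\mathbb E_qe^{-\Lambda D}$. Thus, for $u>0$,

$$\mathbb E_{\nu_x}\Lambda\le\frac1u\log\mathbb E_{\nu_x}e^{u\Lambda}\le\frac{aD+C_u}u,\qquad C_u=\log\frac{\mathbb E_qe^{(u+D)\Lambda}}{\mathbb E_qe^{-D\Lambda}}.$$

Take $u=4D/\eta$ and $a_0=\max\{1,C_u\}/D$. For $a\ge a_0$ the bound is at most $\eta a/2$, as required.

*Under (G).* Write $R(x)=\tilde R(F(x))$, where

$$\tilde R(z)=\int W(y)\,e^{\zeta(y)}\phi(y-z)\,dy,\qquad\zeta(y)=\log\frac{q(y)}{\pi(y)}.$$

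The gradient of $\zeta$ is the difference of two posterior means of $F$, so $|\nabla\zeta|\le\Delta$. Let $\nu^0\propto e^\zeta\phi(\cdot-z)$. Completing the square gives

$$\mathbb E_{\nu^0}e^{\langle\theta,y-z\rangle}=e^{|\theta|^2/2}\,\frac{\mathbb Ee^{\zeta(z+\theta+\xi)}}{\mathbb Ee^{\zeta(z+\xi)}}\le e^{|\theta|^2/2+\Delta|\theta|}.$$

The probability measure $\nu\propto W\nu^0$ is at most $e^{a\Delta}\nu^0$. By Jensen's inequality, $\langle\theta,\mathbb E_\nu(y-z)\rangle\le a\Delta+|\theta|^2/2+\Delta|\theta|$. Optimizing over $\theta$ yields

$$|\nabla\log\tilde R(z)|=|\mathbb E_\nu(y-z)|\le\Delta+\sqrt{2a\Delta}.$$

For $a\ge18\Delta/\eta^2$, the right side is at most $\eta a/6+\eta a/3=\eta a/2$. ∎

### A.2 Proofs of Theorem 1 and Corollary 1

*Theorem 1.* Set $a=a_0$ and $c=\frac\eta2e^{-2aD}$. Define

$$B_t=\Big\{\int xf\,d\pi_t:\ f\in\mathcal C_a,\ \int f\,d\pi_t=1\Big\}.$$

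This is a convex subset of $\mathcal X$ containing the mean $\bar x_t$ of $\pi_t$. We claim that

$$B_{t+1}\subset c\kappa_t\,\bar x_t+(1-c\kappa_t)B_t\subset B_t. \tag{12}$$

Take $f\in\mathcal C_a$ with $\int f\,d\pi_{t+1}=1$, so that $f\ge e^{-aD}$. Put $g=\mathcal L_{\pi_t}f$. By (11), $\int g\,d\pi_t\ge e^{-aD}$. By Lemma 1, $g\in\mathcal C_{(1-\eta/2)a}$. Hence $g\ge e^{-2aD}$, and so $g-c\ge(1-\eta/2)g$.

Along any segment in $\mathcal X$, the slope of $\log(g-c)$ is that of $\log g$ multiplied by $g/(g-c)$. It is therefore at most $a$ in absolute value, and $g-c\in\mathcal C_a$. It follows that

$$\tilde f=\frac{(1-\kappa_t)f+\kappa_t(g-c)}{1-c\kappa_t}\in\mathcal C_a.$$

By (2) and (11), $\int\tilde f\,d\pi_t=1$ and

$$\int xf\,d\pi_{t+1}=c\kappa_t\,\bar x_t+(1-c\kappa_t)\int x\tilde f\,d\pi_t.$$

This proves the first inclusion in (12). The second follows from convexity.

Consequently $\operatorname{diam}B_t\le D\exp(-c\sum_{s<t}\kappa_s)$, and the closures of the $B_t$ intersect in a single point $x_\infty$. The function $1+\langle v,x-\bar x_t\rangle/(2D)$ belongs to $\mathcal C_{1/D}\subset\mathcal C_a$ and has $\pi_t$-integral one. Reweighting by it shifts the mean of $\langle v,x\rangle$ by $\operatorname{Var}_{\pi_t}\langle v,x\rangle/(2D)$. So this variance is at most $2D\operatorname{diam}B_t$. Also $|\bar x_t-x_\infty|^2\le D\operatorname{diam}B_t$. Together these give

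$$\int\langle v,x-x_\infty\rangle^2\,d\pi_t\le3D\operatorname{diam}B_t, \tag{13}$$

which proves (3). ∎

*Corollary 1.* (i) Since $\pi_t(\cdot|y)\le e^{\Lambda(y)D}\pi_t$, both endpoints of the interval converge to $\langle v,x_\infty\rangle$ for almost every $y$. The true value differs from this number almost surely. Dominated convergence finishes the proof.

(ii) The map $\mathcal S$ is weakly continuous, because $\ell(y|\cdot)$ is continuous and positive. It is therefore uniformly continuous on the compact space of priors with metric $W_1$. By (3), choose $n$ such that $\operatorname{tr}\operatorname{Cov}(\mathcal S^n\pi)\le\varepsilon/2$ for every $\pi$. As $\delta\to0$, the distance $W_1(\hat\pi_t,\mathcal S^n\hat\pi_{t-n})$ tends to zero uniformly over $t\ge n$ and over admissible sequences. The trace of the covariance is uniformly continuous, and the claim follows. ∎

### A.3 Proof of Theorem 2

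Here $X=\eta\,\mu(Y)+\gamma X_1$ and $a=18\Delta/\eta^2$. Fix a time $T$ and $f_T\in\mathcal C_a$ with $\int f_T\,d\pi_T=1$. Define $f_s=\mathcal L_{\pi_s}f_{s+1}$ for $s<T$. By Lemma 1 and (11), every $f_s$ belongs to $\mathcal C_a$, and the probability measures $f_s\pi_s$ all have the same mean.

*Step 1: the variance budget.* Consider the round with prior $\pi_s$. Write $f=f_{s+1}$, and let $V(y)$ be the trace of the posterior covariance. Set

$$w_s=\mathbb E\Big[f(X)\big(V(Y)+\gamma|X_1-\mu(Y)|^2\big)\Big].$$

The ancestor is $X_0$ with probability $\eta$ and $X_1$ with probability $\gamma$. Therefore

$$\mathbb E\big[|X'-X|^2\mid Y,X_1\big]=\eta\big(V+\gamma^2|X_1-\mu|^2\big)+\gamma\eta^2|X_1-\mu|^2=\eta\big(V+\gamma|X_1-\mu|^2\big).$$

By (10) and the identity $\mathbb E[X'\mid Y,X_1]=X$, the total variance of $f_s\pi_s$ exceeds that of $f_{s+1}\pi_{s+1}$ by $\eta w_s$. Telescoping gives

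$$\sum_{s<T}w_s\le\Delta^2/\eta. \tag{14}$$

*Step 2: a small $w_s$ makes the reweighting nearly constant.* Let $k(y)=\mathbb E[f(X)\mid Y=y]$, a bounded Lipschitz function with $\mathbb E_qk=1$. Let $\tilde X=\eta\,\mu(Y)+\gamma X_0$. The logarithmic mean is at most the arithmetic mean, so

$$|f(X)-f(\tilde X)|\le a\gamma|X_1-X_0|\,\frac{f(X)+f(\tilde X)}2. \tag{15}$$

Also $\mathbb E[|X_1-X_0|^2\mid Y,X_1]=V+|X_1-\mu|^2$. Symmetry between $X_0$ and $X_1$, Cauchy–Schwarz, and $\mathbb Ef(X)=1$ now give

$$\mathbb E|f(X)-k(Y)|\le\mathbb E|f(X)-f(\tilde X)|\le a\gamma\,\mathbb E\big[f(X)|X_1-X_0|\big]\le a\sqrt{w_s}. \tag{16}$$

Next we bound $\nabla k$. For a unit vector $e$ and bounded $g$, differentiating the Gaussian likelihood gives

$$\partial_e\int g\,d\pi_s(\cdot|y)=\operatorname{Cov}\big(g(X_1),\langle e,F(X_1)\rangle\mid y\big).$$

Since $F$ is 1-Lipschitz, this implies $|\partial_e\mu|\le V$.

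The function $k(y)=\int f(\eta\,\mu(y)+\gamma x)\,\pi_s(dx|y)$ depends on $y$ in two ways. The dependence through $\mu$ contributes at most $a\eta Vk$ to $|\partial_ek|$. By (15), the dependence through the posterior contributes at most

$$\tfrac12\,\mathbb E\big[|f(X)-f(\tilde X)|\,|X_1-X_0|\mid y\big]\le\tfrac{a\gamma}2\,\mathbb E\big[f(X)(V+|X_1-\mu|^2)\mid y\big].$$

Because $\eta+\gamma/2\le1$, adding the two bounds gives $\mathbb E_q|\nabla k|\le aw_s$. Combining this with (4) and (16), we obtain

$$\int|f_{s+1}-1|\,d\pi_{s+1}\le a\sqrt{w_s}+a\psi w_s. \tag{17}$$

*Step 3: halving the diameter.* Set

$$n_1=\big\lceil128\Delta^2(a^2+a\psi)/\eta\big\rceil,\qquad n_2=\big\lceil2(a\Delta+3)/\eta\big\rceil,\qquad n=n_1+n_2.$$

Let $T\ge n$. Take two points of $B_T$, represented by $f_T$ and $f'_T$, and pull both functions back. By (14), some $s\in[T-n_1,T-1]$ has $w_s+w'_s\le1/(64(a^2+a\psi))$. By (17), the difference $u=f_{s+1}-f'_{s+1}$ satisfies $\int|u|\,d\pi_{s+1}\le1/2$.

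The positive and negative parts $u_\pm$ have the same integral, which is at most $1/4$. Put

$$b=\tfrac12-\int u_+\,d\pi_{s+1}\ge\tfrac14,\qquad g^\pm=2(u_\pm+b).$$

Then $g^\pm\pi_{s+1}$ are probability measures, and $u=(g^+-g^-)/2$.

Both $f_{s+1}$ and $f'_{s+1}$ are bounded by $e^{a\Delta}$, and hence are $ae^{a\Delta}$-Lipschitz. It follows that $g^\pm\in\mathcal C_{8ae^{a\Delta}}$. By Lemma 1, another $n_2$ pullbacks bring $g^\pm$ into $\mathcal C_a$, and by (11) they preserve the means. The means of $g^\pm\pi_{s+1}$ therefore lie in $B_{s+1-n_2}\subset B_{T-n}$.

The two original points differ by $\int xu\,d\pi_{s+1}$, which is half the difference of these means. Hence $\operatorname{diam}B_T\le\frac12\operatorname{diam}B_{T-n}$. Since $n\le C\eta^{-5}\Delta^3(\Delta+\psi)$, inequality (5) follows from (12) and (13).

*Step 4: log-concave truths.* A log-concave law on a set of diameter $\Delta$ satisfies (4) with constant $C\Delta$ (Lovász and Simonovits, 1993). The standard Gaussian satisfies it with a universal constant, by Gaussian isoperimetry (Borell, 1975). Put $\bar g(x)=\mathbb Eg(F(x)+\xi)$. Its local Lipschitz constant at $x$ is at most $\mathbb E|\nabla g(F(x)+\xi)|$. With $x\sim p_\star$,

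$$\mathbb E|g(Y)-\mathbb Eg(Y)|\le\mathbb E|g(Y)-\bar g(x)|+\mathbb E|\bar g(x)-\mathbb E\bar g(x)|\le C(1+\Delta)\,\mathbb E|\nabla g(Y)|.\qquad∎$$

### A.4 Proof of Theorem 3

Write $z_i=F(x_i)$. We assume these points are distinct until the end of Step 2. For a nonempty index set $I$ and $\theta\in\mathbb R^I$, define

$$h_i(y)=\theta_i+\langle z_i,y\rangle-\tfrac12|z_i|^2,\qquad P_i=\Big\{y:h_i(y)=\max_{j\in I}h_j(y)\Big\},\qquad G_I(\theta)=\mathbb E_q\max_{i\in I}h_i.$$

Ties have probability zero, so $G_I$ is $C^1$ with $\partial_iG_I=q(P_i)$. A prior with support $I$ satisfies $\mathcal M(\pi)=\nabla G_I(\log\pi)$. By dominated convergence, $\mathcal M$ is continuous on the closed simplex.

Until the end of Step 2, constants may depend on the instance. In particular, $0<q(y)\le Ce^{-|y|^2/4}$. With $\sigma$ denoting $(m-1)$-dimensional surface measure, put

$$w_{ij}=\frac1{|z_i-z_j|}\int_{P_i\cap P_j}q\,d\sigma\qquad(i\ne j).$$

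Call $\theta$ *regular* if no three of the $h_i$ agree on an entire hyperplane. Part (i) of the next lemma uses the relations of Varchenko and Gelfand (1987). Part (ii) is familiar from semi-discrete optimal transport (Kitagawa et al., 2019).

**Lemma 2.** (i) Finitely many hyperplanes divide $\mathbb R^I$ into closed chambers, on each of which $G_I$ agrees with a real-analytic function on $\mathbb R^I$.

(ii) Regular points form an open set of full measure. On this set $G_I$ is $C^2$, and its Hessian is the graph Laplacian with weights $w_{ij}$. If all cells $P_i$ have positive mass, then $\theta$ is regular and the Hessian has rank $|I|-1$.

*Proof.* (i) The indicator of a cell is a product of indicators $\chi_j=\mathbf 1\{\langle n_j,y\rangle\le b_j\}$. The normals $n_j\ne0$ are fixed, and the offsets $b_j$ are affine in $\theta$.

If the normals are linearly independent, the polyhedron is a fixed cone translated by an affine function of $\theta$. Its $q$-mass is analytic in the translation, being the Gaussian convolution of a bounded function.

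Otherwise, choose a nontrivial relation $\sum c_jn_j=0$. On the region where $\sum c_jb_j\le0$,

$$\prod_{c_j>0}\chi_j\prod_{c_j<0}(1-\chi_j)=0\quad\text{almost everywhere},$$

since the corresponding strict inequalities would give $0=\sum c_j\langle n_j,y\rangle<\sum c_jb_j\le0$. On the opposite region, use $-c$. Expanding this identity expresses the original product as a signed sum of shorter products.

By induction, $\nabla G_I$ agrees with an analytic map on each chamber of a finite arrangement. Integrating along segments from a point of the chamber gives the claim for $G_I$.

(ii) If three of the $h_i$ agree on a hyperplane, one is a strict convex combination of the other two. This imposes a nontrivial affine condition on $\theta$, and that function's cell has zero mass. This proves the claims about regularity.

For $j\ne i$, slicing $P_i$ parallel to $\{h_i=h_j\}$ gives $q(P_i)=\int_{\theta_j}^\infty w_{ij}|_{\theta_j=s}\,ds$. At a regular point, $w_{ij}$ is continuous by dominated convergence. Thus $\partial_j\partial_iG_I=-w_{ij}$. The diagonal entries follow from $\sum_iq(P_i)=1$.

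Finally, suppose all cells have positive mass and the graph is disconnected. Then finitely many polyhedra of dimension at most $m-2$ disconnect $\mathbb R^m$, which is impossible. ∎

*Step 1: every orbit converges.* Define

$$\mathcal E(\pi)=\mathbb E_q\max_i\big[\log\pi_i+\langle z_i,y\rangle-\tfrac12|z_i|^2\big],$$

which is bounded above. Put $s_t=\|\pi_{t+1}-\pi_t\|_1$. Evaluating the maximum for $\pi_{t+1}$ at the maximizer for $\pi_t$, and using Pinsker's inequality, gives

$$\mathcal E(\pi_{t+1})-\mathcal E(\pi_t)\ge\mathrm{KL}(\pi_{t+1}\|\pi_t)\ge s_t^2/2. \tag{18}$$

So $\mathcal E(\pi_t)$ increases to a limit $\mathcal E_\infty$.

Some model $j$ has $\pi_j\ge1/N$, and on $P_i$ we have

$$\ell(y|x_i)/\ell(y|x_j)\ge1/(N\pi_i). \tag{19}$$

Markov's inequality for the squared ratio gives $\mathcal M(\pi)_i\le C\pi_i^2$. A coordinate that ever falls to $1/(2C)$ or below is therefore at least halved in each later round. Let $S$ be the set of coordinates that never do so. Then $e_t=\sum_{i\notin S}\pi_t(i)$ decays geometrically, and $\theta_t=\log\pi_t|_S$ is bounded.

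Let $\mathcal E_S(\theta)=G_S(\theta)-\log\sum_{i\in S}e^{\theta_i}$. For any $j\in S$, deleting the models outside $S$ lowers the maximum in $\mathcal E$ by at most $\sum_{i\notin S}\pi_i\ell(y|x_i)/(\pi_j\ell(y|x_j))$. The deletion enlarges the remaining cells by total mass $e_{t+1}$. Hence

$$|\mathcal E(\pi_t)-\mathcal E_S(\theta_t)|\le Ce_t,\qquad|\nabla\mathcal E_S(\theta_t)|\le s_t+e_t+e_{t+1}. \tag{20}$$

Łojasiewicz's inequality states that a real-analytic function $H$ satisfies $|H(\theta)-H(\theta^*)|^\beta\le C|\nabla H(\theta)|$ near any point $\theta^*$, for some $\beta\in(0,1)$. By Lemma 2(i) it applies to $\mathcal E_S$, chamber by chamber. The limit set of $(\theta_t)$ is compact, and $\mathcal E_S=\mathcal E_\infty$ on it. So one choice of $\beta$ and $C$ works in a neighborhood of that set.

Put $u_t=\mathcal E_\infty-\mathcal E(\pi_t)$. By (20), $u_t^\beta\le C(s_t+\varepsilon_t)$ for large $t$, with a positive summable sequence $\varepsilon_t$. If some $u_t=0$, the orbit is constant from then on by (18). Otherwise, concavity and (18) give

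$$u_t^{1-\beta}-u_{t+1}^{1-\beta}\ge\frac{(1-\beta)s_t^2}{2u_t^\beta}\ge\frac{c'\,s_t^2}{s_t+\varepsilon_t}\ge c'(s_t-\varepsilon_t)$$

for some $c'>0$. Thus $\sum s_t<\infty$, and $\pi_t$ converges to a fixed point with support $S$.

*Step 2: almost every orbit has a stable limit.* For a fixed point $\pi^*$ with support $S$, let

$$J=\nabla^2G_S(\log\pi^*)\operatorname{diag}(\pi^*)^{-1}.$$

This matrix is self-adjoint and positive semidefinite for the inner product $\sum_{i\in S}u_iv_i/\pi_i^*$. Call $\pi^*$ *unstable* if $J$ has an eigenvalue greater than one.

Fix an unstable $\pi^*$ and a set $I\supseteq S$. Extend $J$ by zero to $\mathbb R^I$, and give the added coordinates unit weight in the inner product. The map $\pi\mapsto\nabla G_I(\log\pi)$ is locally Lipschitz on $(0,\infty)^I$ by Lemma 2(i). Almost everywhere, its Jacobian has off-diagonal entries $-w_{ij}/\pi_j$ and diagonal entries $\sum_{j\ne i}w_{ij}/\pi_i$.

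This Jacobian tends to $J$ as $\pi\to\pi^*$. Indeed, if $j\notin S$, then (19) places $P_j$ in $\{|y|\ge C^{-1}\log(1/\pi_j)-C\}$, and the Gaussian tail gives $w_{ij}=o(\pi_j)$ for every $i$. If $i,j\in S$, then $w_{ij}$ converges by dominated convergence, because $\log\pi^*$ is regular in $\mathbb R^S$.

Let $\lambda$ be the smallest eigenvalue of $J$ exceeding one, and let $\varepsilon=(\lambda-1)/4$. For a small open ball $U$ about $\pi^*$, the map $\mathcal M-J$ is $\varepsilon$-Lipschitz on the convex set $U\cap(0,\infty)^I$. Split the difference of two points of this set as $u=u^++u^-$, according to the eigenvalues above one and at most one. If $|u^-|\le|u^+|$, the difference $\tilde u$ of their images satisfies

$$|\tilde u^+|\ge(\lambda-2\varepsilon)|u^+|=(1+2\varepsilon)|u^+|\ge|\tilde u^-|.$$

Such a difference grows geometrically for as long as both orbits stay in the set.

Let $W_{U,I}$ be the Borel set of priors whose whole orbit stays in $U$ and has support $I$. By the last display, it meets each line parallel to a $\lambda$-eigenvector at most once. That eigenvector lies in the range of a Laplacian, so it is tangent to the face of the simplex indexed by $I$. By Fubini's theorem, $W_{U,I}$ is null in that face.

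For each $I$, countably many such balls cover the unstable fixed points supported in $I$. Supports never grow, so they are eventually constant along each orbit. Every orbit with an unstable limit therefore enters one of countably many sets $W_{U,I}$.

It remains to pull these sets back. Call a set *negligible* if it is null in the relative interior of every face, where null in a vertex means empty. By Lemma 2(i), on each open chamber each cell mass either vanishes identically or vanishes only on a null set. So, outside a closed null set, the set $I'$ of cells with positive mass is locally constant. There $\mathcal M=\nabla G_{I'}(\theta_{I'})$, which is a submersion into the face $I'$ by Lemma 2(ii). Hence preimages of negligible sets are negligible, and the starts with an unstable limit form a null set.

Suppose now that some $z_i$ coincide. Almost every $\rho$ has distinct entries, and only the heaviest model with each image can be selected. Restricting to those models is locally a coordinate projection in $\theta$, and so is again a submersion. This reduces the claim to the case of distinct images.

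*Step 3: stable limits have few models.* Constants are universal from here on. Let $\pi^*$ be a fixed point that is not unstable, and assume $|S|\ge2$, since otherwise (7) is trivial.

The diagonal entries of $J$ are at most one, so $\sum_{j\ne i}w_{ij}\le\pi_i^*=q(P_i)$. Since $|z_i-z_j|\le\Delta$, this gives $\int_{\partial P_i}q\,d\sigma\le\Delta\,q(P_i)$. The law $q$ is a mixture of Gaussians, so some $z\in F(\mathcal X)$ satisfies

$$\int_{\partial P_i}\phi(y-z)\,d\sigma\le\Delta\int_{P_i}\phi(y-z)\,dy. \tag{21}$$

Write the last integral as $Q(s)$. The Gaussian isoperimetric inequality (Borell, 1975) bounds the left side below by $(2\pi)^{-1/2}e^{-s^2/2}$, which exceeds $sQ(s)$. Hence $s<\Delta$.

Every other mixture center is within $\Delta$ of $z$. By the Neyman–Pearson lemma, its Gaussian gives $P_i$ mass at least $Q(s+\Delta)$. Thus $\pi_i^*\ge Q(2\Delta)$, and $\log|S|\le C\Delta^2$. This proves (7) when $\Delta^2\le m$.

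Suppose $\Delta^2>m$. Let $\nu$ be the density of $\mathcal N(z,I_m)$ conditioned on $P_i$. By Jensen's inequality,

$$\mathbb E_\nu|y-z|^2\le4\log\mathbb E_\nu e^{|y-z|^2/4}\le4\log\frac{2^{m/2}}{Q(\Delta)}\le R^2,\qquad R=C\Delta.$$

The total variation of the distributional gradient of $\nu$ is at most $\Delta+R$. Here (21) bounds the boundary part, and $\mathbb E_\nu|y-z|\le R$ bounds the interior part.

Let $\omega_m$ be the volume of the unit ball. The isoperimetric Sobolev inequality gives $\|\nu\|_{m/(m-1)}\le(\Delta+R)/(m\,\omega_m^{1/m})$, with the supremum norm when $m=1$. At least half the mass of $\nu$ lies in $E_i=P_i\cap\{|y-z|\le2R\}$. Hölder's inequality therefore gives

$$\operatorname{vol}(E_i)\ge\omega_m\Big(\frac m{2(\Delta+R)}\Big)^m.$$

The sets $E_i$ have disjoint interiors and lie in a single ball of radius $2R+\Delta$. Hence $|S|\le(C\Delta^2/m)^m$, which completes (7).

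*Step 4: tightness.* Let $F$ be the identity on a ball of diameter $\Delta$ in $\mathbb R^m$. Set $N=\lfloor e^{\mathrm{Cap}/200}\rfloor$. We may assume $N\ge2$. Put $r^2=100\log N$ and $u=\Delta^2/m$. Then

$$\Big(\frac\Delta{2r}\Big)^2\ge\frac u{\log(1+u)}\ge\sqrt{1+u}.$$

A maximal $r$-separated subset of the ball thus has at least $(\Delta/2r)^m\ge N$ points. Take $N$ of them as the models, and let the truth be uniform on them.

If all $\pi_i\in[1/(2N),2/N]$, then for each true model the probability that MAP selects another is at most

$$N\,Q\big(r/2-(\log4)/r\big)\le Ne^{-r^2/32}\le1/(2N).$$

Hence $\mathcal M(\pi)$ satisfies the same bounds, and all $N$ models survive in the limit. ∎

### A.5 Proofs of the propositions

*Proposition 1.* Let $\Sigma_t$ be the covariance of $Ax$ under $\pi_t$, let $\Sigma_Y$ be that of $Y$, and put $H=I+\Sigma_t^{-1}$. The posterior of $Ax$ has covariance $H^{-1}$, and its mean is $H^{-1}y$ plus a constant. Hence

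$$\Sigma_{t+1}=H^{-1}(\Sigma_Y+\gamma^2H)H^{-1}\succ0.$$

We have $1/d_t=w^\top\Sigma_t^{-1}w$. By Cauchy–Schwarz,

$$\frac1{d_{t+1}}\ge\frac{(w^\top Hw)^2}{s+\gamma^2w^\top Hw},\qquad w^\top Hw=\frac{1+d_t}{d_t}.$$

This is the first inequality in (8), and it is an equality in one dimension.

With $u=1/(1+d_t)$, the resulting bound on $d_{t+1}/d_t$ is $(s+\gamma^2)u-su^2$. Since $s\ge1$, its maximum $(s+\gamma^2)^2/(4s)$ is attained in $(0,1)$. The maximum is below one exactly when $s<(1+\sqrt{1-\gamma^2})^2$. Otherwise the bound equals one at some $u\in(0,1)$, which gives a fixed point whose mean is the truth's. ∎

*Proposition 2.* Assume $\mathrm{KL}(p_\star\|\rho)<\infty$, since otherwise there is nothing to prove. As measures, $\pi_{t+1}\ge\epsilon\,g_t\pi_t$, where $g_t(x)=\int\ell(y|x)\,q(y)/\pi_t(y)\,dy$. Jensen's inequality gives $\mathbb E_{p_\star}\log g_t\ge\mathrm{KL}(q(y)\|\pi_t(y))$. Therefore

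$$\mathrm{KL}(p_\star\|\pi_{t+1})\le\mathrm{KL}(p_\star\|\pi_t)-\mathrm{KL}\big(q(y)\|\pi_t(y)\big)+\log(1/\epsilon).$$

All terms are finite, by induction and data processing. Summing over rounds proves (9). ∎
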